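# MINIMAX RATES AND ADAPTIVE POSTERIOR INFERENCE FOR THE NOISE LEVEL IN NORMAL REGRESSION ON ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

A Bayesian analysis of nonparametric regression returns a posterior distribution for the noise variance as well as for the regression function. We ask how accurate the former can be when the errors are normal and the regression function lies in a Hölder ball of order $\beta$ on $[0,1]^d$. First, we find the minimax rate for the variance, up to constants, for every design, every $\beta$ and every $d$. The rate is determined by the leave-one-out interpolation errors of the design. Second, we construct a mixture of Gaussian priors, depending on the design but not on $\beta$, whose posterior attains this rate within a factor $\log\log n$. The same posterior recovers the regression function at the design points at rate $n^{-\beta/(2\beta+d)}$. If $\beta>d/4$, it satisfies a uniform Bernstein–von Mises theorem for the variance on every design. On well-separated designs no prior does so for $\beta\le d/4$, and no centered Gaussian prior attains both rates for $\beta<d/2$. We also evaluate the minimax rate conditionally on covariates drawn from a bounded density.

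*AMS subject classifications.* Primary 62G20, 62G08; secondary 62F15, 62C20.

*Key words and phrases.* Bernstein–von Mises theorem, finiteness principle, Gaussian prior, random design, variance estimation.

## 1. Introduction

Choi and Schervish (2004) proved that a Gaussian process prior on a regression function $\eta$, combined with a prior on the noise scale $\sigma$, gives a consistent posterior for the pair $(\eta,\sigma)$. They needed separate arguments for random and nonrandom covariates. Among the problems they left open are rates of convergence, multidimensional covariates, estimated covariance parameters and the weakest condition on the design. Later work on rates has mostly concerned $\eta$; see, for example, van der Vaart and van Zanten (2009). Here we take up the corresponding questions for $\sigma$, and we require one posterior to perform well for both parameters.

The closest Bayesian results that we know of are due to de Jonge and van Zanten (2013). They prove a Bernstein–von Mises theorem for $\sigma$ under conditions that require $\eta$ to be estimated faster than $n^{-1/4}$. For smoothness $\beta$ in dimension $d$, this means $\beta>d/2$. Castillo and Rousseau (2015) show that priors which adapt to the smoothness of a function can bias the posterior of a functional. Ritov, Bickel, Gamst and Kleijn (2014) discuss why it is hard for Bayesian procedures to have the plug-in property of Bickel and Ritov (2003), that is, to be optimal for a function and a functional together.

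Frequentist estimators do not need $\beta>d/2$. On a regular grid the minimax rate for $\sigma^2$ is $n^{-1/2}+n^{-2\beta/d}$; see Spokoiny (2002), Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009). Random covariates come in unusually close pairs, which for $\beta\le1$ improves the second term to $n^{-4\beta/(4\beta+d)}$ (Robins, Li, Tchetgen and van der Vaart, 2008; Shen, Gao, Witten and Han, 2020). The best rate therefore depends on the fine geometry of the design, and these results treat particular kinds of design.

We identify the best rate for each individual design. The main tool is the finiteness principle for smooth interpolation of Fefferman (2005a,b), which yields both the upper and the lower bound. We then show that a posterior distribution can come within a factor $\log\log n$ of this rate without knowledge of $\beta$, while keeping the usual rate for $\eta$. The smoothness needed for the Bernstein–von Mises theorem drops from $d/2$ to $d/4$, which cannot be improved on a grid. Our prior depends on the design, as $g$-priors do, and all our results assume normal errors.

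Section 2 sets out the model, and Section 3 gives the minimax rate. Section 4 contains a general contraction theorem for block priors, which Section 5 applies to regression. Section 6 treats nonrandom and random designs and the limitations of Gaussian priors. Section 7 lists what remains open. All proofs are in the appendix.

## 2. The model

Let $x_1,\dots,x_n\in T=[0,1]^d$, with repetitions allowed, and let
$$Y_i=\eta(x_i)+\xi_i,\qquad \xi_1,\dots,\xi_n\ \text{independent } N(0,\sigma^2).$$
If the covariates are random, we condition on them. We identify a function with its vector of values on the design. We write $|\cdot|$ for the Euclidean norm, $\|f\|_n^2=|f|^2/n$, and $P_G$ for the orthogonal projection on a subspace $G\subset\mathbb R^n$.

For $\beta>0$ let $r=\lceil\beta\rceil-1$. For $f$ on $\mathbb R^d$, let $\|f\|_\beta$ be the largest, over multi-indices $l$ of order $|l|\le r$, of the numbers
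$$\sup_x|\partial^lf(x)|\qquad\text{and}\qquad \sup_{0<|x-x'|\le1}\frac{|\partial^lf(x)-\partial^lf(x')|}{|x-x'|^{\min(1,\beta-|l|)}}.$$
This is equivalent to the usual Hölder norm, and it is nondecreasing in $\beta$. Fix $L>0$ and $0<\sigma_-<\sigma_+$. The true parameter $(\eta_0,\sigma_0)$ is assumed to lie in
$$\Theta_\beta=\{(\eta,\sigma):\|\eta\|_\beta\le L,\ \sigma_-\le\sigma\le\sigma_+\},$$
and $\mathrm E_0$ denotes expectation under it. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $\beta,d,L,\sigma_\pm$ and on constants in the assumptions. They do not otherwise depend on the design, and they never depend on $n$.

## 3. The minimax rate of a design

Define
$$h_i=\sup\{|f(x_i)|:\ \|f\|_\beta\le1,\ f(x_j)=0\text{ for all }j\ne i\}.$$
This is the worst-case error of the best prediction of $f(x_i)$ from exact values at the other points. It is a Hölder counterpart of the leave-one-out kriging standard deviation. For $\beta\le1$ it is comparable to the $\beta$th power of the distance from $x_i$ to its nearest neighbor. Order the values as $h_{(1)}\le\dots\le h_{(n)}$ and put
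$$\rho_n=\min_{1\le m\le n}\big\{h_{(m)}^2+m^{-1/2}\big\}.\tag{1}$$

**Theorem 1.** *For every $\beta>0$, every $n$ and every design,*
$$\inf_{\hat\sigma}\sup_{\Theta_\beta}\mathrm E|\hat\sigma^2-\sigma^2|\le C\rho_n,\qquad \inf_{\hat\sigma}\sup_{\Theta_\beta}\Pr\big(|\hat\sigma^2-\sigma^2|\ge c\rho_n\big)\ge\tfrac14 .$$
*Moreover, $n^{-1/2}\le\rho_n\lesssim n^{-1/2}+n^{-2\beta/d}$.*

The second inequality applies to the posterior median, so no prior gives uniform contraction at a rate $o(\rho_n)$. The theorem also gives the weakest design condition for the parametric rate. Uniformly $\sqrt n$-consistent estimation is possible if and only if a fraction of the points, bounded away from zero, have $h_i=O(n^{-1/4})$.

## 4. A contraction theorem for block priors

Let $\mathbb R^n=U_1\oplus\dots\oplus U_J$ be an orthogonal decomposition, with projections $P_j$ and dimensions $m_j$ such that $m_1\ge\log n$ and $m_{j+1}\ge2m_j$. For large $n$, put
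$$\kappa=\log\log n,\qquad w=(\log n)^{-2},\qquad \lambda_j=\kappa\sqrt{m_j},\qquad \delta_j=\kappa/\sqrt{m_j}.$$
Let $H_j$ be the law of a variable that is $0$ with probability $1-w$ and is otherwise exponential with rate $\lambda_j$.

**Assumption P.** The variable $\theta=\log\sigma^2$ has a fixed bounded, continuous, positive prior density $\nu$. The variables $t_j\sim H_j$ $(j\le J)$ and $a_j\sim H_j$ $(j<J)$ are independent of each other and of $\theta$. Given all of them,
$$\eta\sim N\Big(0,\ \sigma^2\sum_{j=1}^J(e^{\gamma_j}-1)P_j\Big),\qquad \gamma_j=t_j+a_1+\dots+a_{j-1}.$$

Any linear interpolation rule turns this into a conditionally Gaussian process on $T$; only its values on the design matter here. It is a blockwise form of the hyper-$g$ prior of Liang, Paulo, Molina, Clyde and Berger (2008). Block variances were used for adaptation in $\eta$ by Gao and Zhou (2016).

The increments $a_j$ are the essential feature. A positive $a_j$ allows $\eta$ to resemble white noise on all blocks after the $j$th. Large blocks that are contaminated by signal are then unable to pull $\sigma$ away from the value indicated by a smaller, cleaner block.

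**Theorem 2.** *Let the prior satisfy Assumption P, and let $\zeta_n\to0$. Then*
$$\mathrm E_0\Pi\big(|\sigma^2-\sigma_0^2|>C\zeta_n\mid Y\big)\to0,$$
*uniformly over $\sigma_0\in[\sigma_-,\sigma_+]$ and over all decompositions and vectors $\eta_0\in\mathbb R^n$ such that*
$$\min_j\big\{|P_j\eta_0|^2/m_j+\delta_j\big\}\le\zeta_n .$$

Thus the posterior finds the best block by itself, much as the method of Lepski (1990) would.

## 5. Contraction in nonparametric regression

It remains to choose the blocks. Let $m_j=2^j\lceil\log n\rceil$ for $j<J$, where $J$ is the largest integer with $m_{J-1}\le n/4$. The remaining dimension $m_J$ is at least $n/2$. For a nonzero subspace $G$, define
$$b_\beta(G)=\sup_{\|f\|_\beta\le1}|P_Gf|^2/\dim G .$$
For fixed $j<J$, the sets $\{G:\dim G=2m_j,\ b_\beta(G)\le m_j^{-1/2}\}$ are compact and increase with $\beta$. Hence some subspace $G_j$ belongs to all the nonempty ones. If all are empty, take any $G_j$ of dimension $2m_j$.

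**Assumption B.** Each $U_j$ has dimension $m_j$ and is orthogonal to its predecessors. For odd $j<J$, the sum $U_1+\dots+U_j$ contains all polynomials of degree less than $\lfloor m_j^{1/d}\rfloor$ in each coordinate. For even $j<J$, $U_j\subset G_j$.

Such blocks exist because $m_1+\dots+m_{j-1}<m_j$. They depend only on the design, so the prior uses none of $\beta$, $L$ and $\sigma_\pm$.

**Theorem 3.** *Suppose that Assumptions P and B hold. For every $\beta>0$ and every $K_n\to\infty$, uniformly over all designs and all $(\eta_0,\sigma_0)\in\Theta_\beta$,*
$$\mathrm E_0\Pi\Big(|\sigma^2-\sigma_0^2|\le C\rho_n\log\log n,\ \ \|\eta-\eta_0\|_n\le K_nn^{-\beta/(2\beta+d)}\ \Big|\ Y\Big)\to1 .$$

Let $\tilde\sigma^2=n^{-1}\sum_i\xi_i^2$, the efficient estimator that would be used if $\eta_0$ were known.

**Theorem 4.** *Suppose that Assumptions P and B hold and that $\beta>d/4$. Uniformly over all designs and all $(\eta_0,\sigma_0)\in\Theta_\beta$,*
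$$\mathrm E_0\Big\|\Pi\big(\sqrt n(\sigma^2-\tilde\sigma^2)\in\cdot\mid Y\big)-N(0,2\sigma_0^4)\Big\|_{TV}\to0.\tag{2}$$

## 6. Nonrandom and random designs

**6.1. Evaluation of the rate.** We consider two kinds of design. The first includes the regular grid.

**Assumption NRD.** There is a constant $c_0>0$ such that $|x_i-x_j|\ge c_0n^{-1/d}$ for $i\ne j$.

**Assumption RD.** The design points are independent draws from a fixed bounded density on $T$.

**Theorem 5.** (a) *Under Assumption NRD, $\rho_n\asymp n^{-1/2}+n^{-2\beta/d}$. If in addition $\beta\le d/4$, no sequence of priors satisfies (2) uniformly on $\Theta_\beta$.*

(b) *Under Assumption RD, $\rho_n/\tau_n$ and $\tau_n/\rho_n$ are bounded in probability, where*
$$\tau_n=\begin{cases}n^{-1/2},&\beta\ge d/4,\\ n^{-4\beta/(4\beta+d)},&\beta<d/4\text{ and }\beta\le1,\\ n^{-2(\beta+1)/(d+4)},&1<\beta<d/4.\end{cases}$$

By Theorem 1, separated designs are the worst possible for estimating $\sigma$. In part (b), the supremum over $\eta$ is taken after the design has been drawn. The lower bound therefore does not apply to risk averaged over the design.

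The rate in (a) and the first two exponents in (b) agree with the work cited in Section 1. We recall that the third exponent, and the idea of correcting a close pair by nearby points, occur for the averaged risk in 2026 preprints of Dobriban, Mukherjee, Robins and Wang and of Aronow and Lopatto. We have not been able to check those papers. We claim no priority for the exponent, and we use no result from them.

**6.2. Gaussian priors.** Without mixing, accuracy for $\sigma$ must be paid for by accuracy for $\eta$. This holds even if the covariance is chosen with knowledge of $n$, $\beta$ and the design. A different limitation common to all Gaussian priors is proved by Agapiou and Wang (2024).

**Theorem 6.** *Assume NRD. Let $\theta$ have the density $\nu$, and let $\eta$ given $\sigma$ be $N(0,\Sigma_n)$ or $N(0,\sigma^2\Sigma_n)$, for any covariance matrices $\Sigma_n$. Let $\epsilon_n,\zeta_n\to0$ with $n\epsilon_n^2\to\infty$. Suppose that, for $\sigma_0=1$ and uniformly over $\|\eta_0\|_\beta\le1$,*
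$$\mathrm E_0\Pi\big(\|\eta-\eta_0\|_n\le\epsilon_n,\ |\sigma^2-1|\le\zeta_n\mid Y\big)\to1 .$$
*Then $\zeta_n\gtrsim(n\epsilon_n^2)^{-2\beta/d}$ for all large $n$.*

If $\epsilon_n$ is $n^{-\beta/(2\beta+d)}$ up to logarithms, then $\zeta_n$ is at least $n^{-2\beta/(2\beta+d)}$ up to logarithms. For $\beta<d/2$, this exceeds $\rho_n$ by a power of $n$.

## 7. Discussion

The minimax rate for the noise variance can be read from the numbers $h_i$, and one hierarchical Gaussian posterior nearly attains it for all $\beta$ at once. Several questions remain.

First, we have not determined whether the factor $\log\log n$ can be reduced or removed when $\beta\le d/4$. Second, the subspaces $G_j$ are selected by compactness, and our statements are asymptotic. We make no claim about computation or moderate samples. Third, we do not know whether a prior that ignores the design can have the same properties. Fourth, our rate for $\eta$ concerns only the design points. Finally, Choi and Schervish (2004) also allow Laplace errors. Our lower bound uses the closure of the normal family under convolution, so the Laplace case may have different rates.

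# APPENDIX

## A.1. Overview of proofs

Section A.2 derives Theorem 1 from the finiteness principle. Section A.3 bounds the slope of the log marginal likelihood of a single block, and Section A.4 combines these bounds to prove Theorem 2. Theorems 3 and 4 are proved in Section A.5, Theorem 5 in Section A.6, and Theorem 6 in Section A.7.

## A.2. Proof of Theorem 1

We use the following result. For $\beta\le1$ it follows from McShane's extension formula. For $\beta>1$ it is the finiteness theorem for $C^{r,\omega}(\mathbb R^d)$ of Fefferman (2005b), with $\omega(t)=t^{\beta-r}$; see also Fefferman (2005a).

**Proposition 1.** *There are $k_0\ge2$ and $A\ge1$, depending only on $\beta$ and $d$, with the following property. Let $z$ be a real function on a finite set $E\subset\mathbb R^d$. Suppose that, on each subset of at most $k_0$ points, $z$ agrees with a function of norm $\|\cdot\|_\beta$ at most $1$. Then $z$ agrees on $E$ with a function of norm at most $A$.*

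Let $R$ be the dimension of the space of polynomials of degree at most $r$ on $\mathbb R^d$.

**Lemma 1.** (a) *Every $z\in\mathbb R^n$ with $|z_i|\le h_i/(2Ak_0)$ for all $i$ is the vector of values of some $f$ with $\|f\|_\beta\le1$.*

(b) *For $m\le n$ and $1\le p\le\lceil m/(2k_0)\rceil$, there is a subspace $G$ of dimension $p$ with $b_\beta(G)\le4A^2h_{(m)}^2$.*

(c) $h_{(\lceil n/2\rceil)}\lesssim n^{-\beta/d}$.

PROOF. Note that $h_i=0$ exactly when $x_i$ is repeated.

(a) If $h_i>0$, choose $\psi_i$ equal to $1$ at $x_i$ and $0$ at the other design points, with $\|\psi_i\|_\beta\le2/h_i$. A sum of at most $k_0$ of the functions $z_i\psi_i$ has norm at most $1/A$. Now apply Proposition 1 to $Az$.

(b) For a set of indices $S\ni i$, define $h_i^S$ like $h_i$, but require $f(x_j)=0$ only for $j\in S\setminus\{i\}$. We claim that some $S_i$ with at most $k_0$ elements has $h_i^{S_i}\le2Ah_i$. For a repeated point, a pair will do. Otherwise, if the claim failed, Proposition 1 would give a function of norm at most $A$ that equals $2Ah_i$ at $x_i$ and vanishes at the other points. This contradicts the definition of $h_i$.

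By the Hahn–Banach theorem there is a vector $u_i$, supported on $S_i$ and with $i$th coordinate $1$, such that
$$|\langle u_i,f\rangle|\le2Ah_i\|f\|_\beta\quad\text{for all }f.$$
Take the $m$ indices with the smallest $h_i$, and join distinct $i,j$ if $j\in S_i$ or $i\in S_j$. This graph has at most $(k_0-1)m$ edges, so by Turán's theorem it has an independent set $I$ of size $p$. Let $U$ be the matrix with rows $u_i$, $i\in I$. Its columns indexed by $I$ form an identity matrix, so all eigenvalues of $UU^T$ are at least $1$. For the row space $G$ of $U$,
$$|P_Gf|^2=(Uf)^T(UU^T)^{-1}Uf\le|Uf|^2\le4A^2p\,h_{(m)}^2\|f\|_\beta^2 .$$

(c) Since $h_i\le1$, we may assume $n\ge2R$. Divide $T$ into at most $n/(2R)$ equal cubes of side $\asymp n^{-1/d}$. Any $R+1$ indices in one cube support a nonzero vector orthogonal to all polynomials of degree at most $r$. Scale it so that a coordinate of largest modulus, say the $i$th, is $1$. Taylor's formula then gives $h_i\le Cn^{-\beta/d}$. So this inequality fails for at most $R$ indices in each cube. □

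The last assertion of Theorem 1 follows from (1) and Lemma 1(c).

For the upper bound, let $m$ attain the minimum in (1), so that $m\ge\rho_n^{-2}$ and $h_{(m)}^2\le\rho_n$. Take $G$ from Lemma 1(b) with $p=\lceil m/(2k_0)\rceil$, and put $\hat\sigma^2=|P_GY|^2/p$. Expanding the square gives
$$\mathrm E|\hat\sigma^2-\sigma^2|\lesssim\rho_n+(\rho_n/p)^{1/2}+p^{-1/2}\lesssim\rho_n .$$

For the lower bound we match moments, as in Wang, Brown, Cai and Levine (2008). Let $D=\{i:h_i^2\le\rho_n/2\}$. By (1), $D$ has at most $4\rho_n^{-2}$ elements. Choose an integer $q=q(\beta,d)\ge5$ with $n\rho_n^{q/2}\lesssim1$. Gaussian quadrature provides a finitely supported variable $Z$ whose first $q$ moments are those of a standard normal variable $W$. Let $v=\sigma_-^2$ and $\Delta=c\rho_n$, and compare two hypotheses:

- Under the first, $\eta=0$ and $\sigma^2=v+\Delta$.
- Under the second, $\sigma^2=v$, $\eta(x_i)=0$ for $i\in D$, and $\eta(x_i)=\sqrt\Delta Z_i$ for $i\notin D$, where the $Z_i$ are independent copies of $Z$.

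For small $c$, Lemma 1(a) shows that both hypotheses are supported in $\Theta_\beta$. Under each, the $Y_i$ are independent.

The coordinates in $D$ have total Kullback–Leibler divergence $O(\rho_n^{-2}\Delta^2)=O(c^2)$. For $i\notin D$, expand the two densities of $Y_i$ relative to $N(0,v)$ in Hermite polynomials. The squared $L^2(N(0,v))$ norm of their difference is
$$\sum_{l>q}(\Delta/v)^l\,\frac{(\mathrm EZ^l-\mathrm EW^l)^2}{l!}\lesssim\Delta^q,$$
because the fractions are bounded and we may take $\Delta\le v/2$. The total variation distance between the two laws of $Y$ is therefore $O(c+n\Delta^{q/2})$, which is at most $1/2$ for small $c$. Hence every estimator errs by at least $\Delta/2$ with probability at least $1/4$ under one of the hypotheses. □

## A.3. The marginal likelihood of one block

From now on $n$ is large. We will use the relations
$$\lambda_j=m_j\delta_j,\qquad\lambda_j\delta_j=\kappa^2,\qquad\sum_{i\le j}m_i\le2m_j,\qquad\sum_{i\le j}\lambda_i\le4\lambda_j .$$
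Also $\max_j\delta_j\to0$, $Jw\to0$, and $Je^{-c\kappa^2}/w\to0$ for each $c>0$.

Put $y_j=\log(|P_jY|^2/m_j)$ and $\varphi_j=\theta+a_1+\dots+a_{j-1}$, so that $\theta=\varphi_1\le\dots\le\varphi_J$. After integrating out $\eta$, the likelihood is proportional to $\prod_jF_j(\varphi_j+t_j)$, where
$$F_j(u)=\exp\{-\tfrac12m_j(u+e^{y_j-u})\}.$$
This function is log-concave, with mode $y_j$ and $(\log F_j)'(u)=\frac12m_j(e^{y_j-u}-1)$. Define
$$M_j(\varphi)=\int F_j(\varphi+t)\,H_j(dt),\qquad g_j=(\log M_j)'.$$
Given $Y$, $\theta$ and $a$, the $t_j$ are independent, with laws proportional to $F_j(\varphi_j+t)H_j(dt)$. In the next lemma we drop the index $j$, and probabilities refer to this conditional law.

**Lemma 2.** *For large $n$ and all real $y,\varphi$:*

(a) $g(\varphi)=\frac12m(\mathrm Ee^{y-\varphi-t}-1)\le\min\{4\lambda,\ \frac12m(e^{y-\varphi}-1)\}$.

(b) $g(\varphi)\ge-\frac12m(\varphi-y)_+-\sqrt m$.

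(c) *If $\varphi\le y-\delta/10$, then $g(\varphi)\ge\lambda/30$.*

(d) $\mathrm Et\le(y-\varphi)_++1/\lambda$.

(e) *If $\varphi\ge y-\delta/2$, then $|M(\varphi)/F(\varphi)-1|\le w$ and $\Pr(t>0)\le3w$.*

PROOF. Write $M=(1-w)F+wS$, where $S(\varphi)=\int_0^\infty F(\varphi+t)\lambda e^{-\lambda t}dt$. Then $S'/S=\lambda(1-F/S)\le\lambda$. The slope $g$ is a convex combination of $F'/F$ and $S'/S$, and the weight of the former is at most $F/(wS)$. Since $(\log F)'(u)\ge\frac12m(y-u)$, Jensen's inequality gives
$$\log\frac{S(\varphi)}{F(\varphi)}\ge\frac{y-\varphi}{2\delta}-\frac1{2\kappa^2}.\tag{3}$$

(a) Differentiation under the integral gives the identity, and the second bound follows from $t\ge0$. For the first bound, write $F'(\varphi)/F(\varphi)=z\lambda$. We may assume $z>4$. For $0\le t\le\delta$,
$$(\log F)'(\varphi+t)=(z\lambda+m/2)e^{-t}-m/2\ge z\lambda(1-\delta)-\lambda/2\ge z\lambda/2 .$$
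Integrating over $[\delta/2,\delta]$ gives $S/F\ge\frac12\kappa^2e^{z\kappa^2/8}$. Hence
$$g\le\lambda+\frac{2\lambda ze^{-z\kappa^2/8}}{w\kappa^2}\le2\lambda .$$

(b) The bound holds for $F'/F$, so consider $S'/S$. If $\varphi\le y$, then (3) gives $S'/S\ge-\lambda/\kappa^2\ge-\sqrt m$. If $\varphi>y$, the density proportional to $F(\varphi+t)e^{-\lambda t}$ has mean at most $1/\lambda$, because $F(\varphi+t)$ decreases in $t$. Averaging $(\log F)'(\varphi+t)$ against this density gives $S'/S\ge-\frac12m(\varphi-y+1/\lambda)$, which suffices.

(c) Here $F'/F\ge\lambda/20$, and (3) gives $S'/S\ge\lambda(1-e^{-1/20}-o(1))$.

(d) Given $t>(y-\varphi)_+$, the excess has a density proportional to a decreasing function times the exponential density. Its mean is at most $1/\lambda$.

(e) Here $F'/F\le\lambda/2$. By log-concavity $F(\varphi+t)\le F(\varphi)e^{\lambda t/2}$, so $S\le2F$. Both claims follow. □

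## A.4. Proof of Theorem 2

We first replace $\nu$ by Lebesgue measure. The resulting posterior is proper, because each $F_j$ is bounded and integrable. The actual posterior has density proportional to $\nu(\theta)$ with respect to it. Once we show that it concentrates at $\theta_0=\log\sigma_0^2$, the assumptions on $\nu$ imply that the two posteriors differ by $o(1)$ in total variation. We may therefore use Lebesgue measure here and in Section A.5.

Let $B_j=\log\{1+|P_j\eta_0|^2/(m_j\sigma_0^2)\}\ge0$. A noncentral $\chi^2_m$ variable with mean $\mu$ differs from $\mu$ by more than $2\sqrt{2\mu x}+2x$ with probability at most $2e^{-x}$ (Birgé, 2001, Lemma 8.1). Take $x=c\kappa^{3/2}$ and sum over blocks. With probability tending to one, uniformly in the parameters,
$$|y_j-\theta_0-B_j|\le\kappa^{-1/4}\delta_j\quad\text{and}\quad|P_j\xi|^2\le2\sigma_0^2m_j\quad\text{for all }j.\tag{4}$$
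We assume (4) in what follows.

**Lemma 3.** *With posterior probability $1-o(1)$, the following hold together:*

(i) $\varphi_k\le\theta_0+B_k+83\delta_k$ *for all $k$;*

(ii) $\varphi_J\ge\theta_0-\delta_J/4$, *and* $\varphi_k\ge\theta_0-4\delta_k$ *for all $k$;*

(iii) $a_k=0$ *for every $k<J$ such that* $\varphi_{k+1}\le\theta_0+\delta_k/4$.

PROOF. The posterior of $(\theta,a)$ is proportional to $\prod_jM_j(\varphi_j)\,d\theta\prod_jH_j(da_j)$. Put
$$D_k(\varphi)=\prod_{i\le k}M_i\Big(\varphi-\sum_{i\le l<k}a_l\Big).$$
Given $a$, the density of $\varphi_J$ is proportional to $D_J$. For $k<J$, use $\varphi_{k+1}$ as a coordinate in place of $\theta$, and condition on it and on all $a_i$ with $i\ne k$. Up to normalization, the law of $\varphi_k$ then consists of an atom of mass $(1-w)D_k(\varphi_{k+1})$ at $\varphi_{k+1}$ and the density
$$q_k(\varphi)=w\lambda_ke^{\lambda_k(\varphi-\varphi_{k+1})}D_k(\varphi),\qquad\varphi<\varphi_{k+1}.$$

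By Lemma 2(a),
$$(\log D_k)'(\varphi)\le16\lambda_k-20\lambda_k=-4\lambda_k\qquad\text{if }\varphi\ge y_k+80\delta_k.\tag{5}$$
By Lemma 2(b) and (4), if $s\ge0$ and $\varphi\le\theta_0+s\delta_k$, then
$$(\log D_k)'(\varphi)\ge-\sum_{i\le k}\Big\{\frac{m_i}2\big(s\delta_k+\kappa^{-1/4}\delta_i\big)+\sqrt{m_i}\Big\}\ge-(s+o(1))\lambda_k.\tag{6}$$

(i) Let $k<J$ and $z=y_k+81\delta_k$. We bound the conditional probability that $\varphi_k>z+\delta_k$, and we may assume $\varphi_{k+1}>z+\delta_k$. By (5), $\log q_k$ has slope at most $-\lambda_k$ to the right of $z-\delta_k$. So $[z-\delta_k,z]$ has mass at least $\delta_kq_k(z)$. The mass above $z+\delta_k$, including the atom, is at most $2q_k(z)e^{-\kappa^2}/(w\lambda_k)$. The conditional probability is thus at most $2e^{-\kappa^2}/w$. For $k=J$ the same argument applies to $D_J$, with no atom. Finally, $z+\delta_k\le\theta_0+B_k+83\delta_k$ by (4).

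(ii) If a density has logarithmic slope at least $s$ on $(-\infty,z]$, a translation shows that $(-\infty,z-\delta]$ has probability at most $e^{-s\delta}$. For $\varphi\le\theta_0-\delta_J/8$, apply Lemma 2(c) to block $J$ and the bounds in (6) to the other blocks. This gives $(\log D_J)'\ge\lambda_J/40$, so $\varphi_J<\theta_0-\delta_J/4$ has probability at most $e^{-\kappa^2/320}$.

Now proceed downward in $k$. If $\varphi_{k+1}\ge\theta_0-4\delta_{k+1}$, then $\varphi_{k+1}\ge\theta_0-3\delta_k$. By (6), $\log q_k$ has slope at least $\lambda_k/2$ below $\theta_0-3\delta_k$. So $\varphi_k<\theta_0-4\delta_k$ has conditional probability at most $e^{-\kappa^2/2}$.

(iii) If $\varphi_{k+1}\le\theta_0+\delta_k/4$, then (6) gives $D_k(\varphi_{k+1}-u)\le D_k(\varphi_{k+1})e^{\lambda_ku/2}$ for $u\ge0$. The conditional odds that $a_k>0$ are at most $2w/(1-w)$.

The sum of all these probabilities over $k$ tends to zero. □

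To finish the proof of Theorem 2, let $k$ attain the minimum in its statement. On the event of Lemma 3,
$$\theta\le\varphi_k\le\theta_0+C\zeta_n .$$
Let $i$ be the first index with $a_i>0$, or $i=J$ if there is none. Then $\theta=\varphi_i\ge\theta_0-4\delta_i$. If $i\ge k$, then $\delta_i\le\delta_k\le\zeta_n$. If $i<k$, then (iii) gives
$$\delta_i/4<\varphi_{i+1}-\theta_0\le\varphi_k-\theta_0\le C\zeta_n .$$
In both cases $|\theta-\theta_0|\lesssim\zeta_n$. □

## A.5. Proofs of Theorems 3 and 4

Jackson's theorem says that polynomials of degree less than $p$ in each coordinate approximate $\eta_0$ on $T$ with uniform error $O(p^{-\beta})$. For $2\le j\le J$ there is an odd $i<j$ with $m_i\ge m_j/16$. So Assumption B gives
$$\sum_{i\ge j}|P_i\eta_0|^2\lesssim n\,m_j^{-2\beta/d},\qquad2\le j\le J.\tag{7}$$

*The rate for $\sigma$.* Let $c_1=\min\{1/(4k_0),1/(16A^4)\}$, and let $j<J$ be the largest even index with $m_j\le c_1\rho_n^{-2}$. By the last assertion of Theorem 1, this index exists for large $n$, and $m_j\asymp\rho_n^{-2}$. Lemma 1(b), applied with the minimizer in (1), provides a subspace of dimension $2m_j$ with $b_\beta\le4A^2\rho_n\le m_j^{-1/2}$. By the choice of $G_j$, we then also have $b_\beta(G_j)\le m_j^{-1/2}$. Since $U_j\subset G_j$,
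$$|P_j\eta_0|^2/m_j+\delta_j\le(2L^2+\kappa)m_j^{-1/2}\lesssim\kappa\rho_n .$$
Theorem 2 now gives the rate claimed in Theorem 3.

*Proof of Theorem 4.* Let $\beta>d/4$, and let $k$ be the last index with $m_k\le Cn^{2d/(4\beta+d)}$, for a large constant $C$. Then $m_k\le n^{1-c}$. By (7) and (4),
$$B_j\le m_j^{-1/2}\quad\text{and}\quad|y_j-\theta_0|=o(\delta_j)\qquad\text{for all }j>k.\tag{8}$$

We first show that $a=0$ with posterior probability $1-o(1)$. On the event of Lemma 3, $\varphi_J\le\theta_0+84\delta_J$, so (iii) forces $a_i=0$ for $i\le k$. If $i>k$ is the last index with $a_i>0$, then (iii) gives $\varphi_i+a_i>\theta_0+\delta_i/4$.

To bound the probability of this for a given $i$, condition on $\theta$ and on all $a_l$ with $l\ne i$, where $a_l=0$ for $l>i$. The law of $a_i$ is proportional to $\prod_{j>i}M_j(\varphi_i+a_i)H_i(da_i)$. By (8) and Lemma 2(a), the product of the $M_j$ decreases on $[\theta_0+\delta_i/8,\infty)$. If $\varphi_i$ lies in this interval, then $a_i>0$ has probability at most $w$. If it does not, a translation by $\delta_i/8$ shows that $\varphi_i+a_i>\theta_0+\delta_i/4$ has probability at most $e^{-\kappa^2/8}$. Summing over $i$ proves the claim.

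The posterior therefore concentrates on the set where $a=0$ and
$$\theta\in I_n=[\theta_0-\delta_J/4,\ \theta_0+84\delta_J].$$
On this set the density of $\theta$ is proportional to $\prod_jM_j(\theta)$. For $j\le k$, Lemma 2(a,b) gives $|g_j|\lesssim\lambda_j$ on $I_n$. Thus $\sum_{j\le k}\log M_j$ varies over $I_n$ by $O(\lambda_k\delta_J)=o(1)$. For $j>k$, Lemma 2(e) applies by (8). So, up to a uniform factor $1+o(1)$, the density on $I_n$ is proportional to $\prod_{j>k}F_j(\theta)$.

Let $P'=\sum_{j>k}P_j$, with rank $n'=n-o(n)$, and let $s^2=|P'Y|^2/n'$. Under the density proportional to $\prod_{j>k}F_j$ on the whole line, $\sigma^2$ has the law of $n's^2/\chi^2_{n'}$. By (7), $|P'\eta_0|^2\lesssim n^{d/(4\beta+d)}=o(\sqrt n)$. Also,
$$|\xi|^2-|P'\xi|^2=(n-n')\sigma_0^2+o_P(\sqrt n).$$
It follows that $n'(s^2-\sigma_0^2)=n(\tilde\sigma^2-\sigma_0^2)+o_P(\sqrt n)$, and so $s^2=\tilde\sigma^2+o_P(n^{-1/2})$. Since $\sqrt n\delta_J\to\infty$, the inverse chi-square law gives $\{\theta\in I_n\}$ probability tending to one. Its standardized density converges to the normal density by Stirling's formula, and Scheffé's lemma yields (2). □

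*The rate for $\eta$.* Let $N=n^{d/(2\beta+d)}$. We work on the event of Lemma 3, on which $\sigma$ is bounded. Put $c_j=1-e^{-\gamma_j}$. Given $Y,\theta,a,t$, the vector $P_j\eta$ is $N(c_jP_jY,\sigma^2c_jP_j)$. Let $Q_j$ be the corresponding conditional mean of $|P_j(\eta-\eta_0)|^2$. By (4),
$$Q_j\lesssim(1-c_j)|P_jY|^2+m_j\qquad\text{and}\qquad Q_j\lesssim|P_j\eta_0|^2+m_j\gamma_j.\tag{9}$$

For $m_j\le N$ use the first bound. We have $(1-c_j)|P_jY|^2=\sigma^2m_je^{y_j-\varphi_j-t_j}$, whose mean over $t_j$ is at most $\sigma^2m_j(1+8\delta_j)$ by Lemma 2(a). These blocks contribute $O(N)$ in total.

For $m_j>N$ use the second bound. By (7), the terms $|P_j\eta_0|^2$ sum to $O(N)$. Recall that $\gamma_j=(\varphi_j-\theta)+t_j$. Lemmas 2(d) and 3(ii) give
$$\mathrm E(m_jt_j\mid Y,\theta,a)\lesssim|P_j\eta_0|^2+\lambda_j .$$

If $\beta\le d/4$, Lemma 3(i) and the end of the proof of Theorem 2 give $\varphi_j-\theta\le\varphi_J-\theta\lesssim B_J+\delta_J$. The remaining terms then sum to $O(n^{1-2\beta/d}+\kappa\sqrt n)=O(N)$.

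If $\beta>d/4$, take $k$ as in the proof of Theorem 4. With posterior probability $1-o(1)$ we have $a=0$ and, by Lemma 2(e), $t_j=0$ for all $j>k$. The remaining terms then sum to $O(\lambda_k)=O(\kappa n^{d/(4\beta+d)})=O(N)$.

In both cases the posterior integral of $|\eta-\eta_0|^2$ over a set of posterior probability $1-o(1)$ is $O(N)$. Markov's inequality completes the proof of Theorem 3. □

## A.6. Proof of Theorem 5

(a) A bump of radius comparable to $n^{-1/d}$ shows that $h_i\gtrsim n^{-\beta/d}$ for every $i$. With Theorem 1, this gives the order of $\rho_n$.

If $\beta\le d/4$, the two hypotheses of Section A.2 can be used with $D$ empty and $\Delta=cn^{-1/2}$. The total variation distance between them is $O(n\Delta^{q/2})=o(1)$. If (2) held uniformly, the posterior median $\hat\sigma^2$ would satisfy $\sqrt n(\hat\sigma^2-\sigma^2)\Rightarrow N(0,2v^2)$ under both. This is impossible, because the two values of $\sqrt n\sigma^2$ differ by $c$.

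(b) The case $\beta\ge d/4$ follows from Theorem 1. Otherwise put $s=n^{-1/d}$ and $\alpha=\min(\beta,1)$, and define $u$ by $nu^d=\tau_n^{-2}$. Then $u\to0$ and $(u^\alpha s^\beta)^2=\tau_n$.

*Upper bound.* Adding design points can only decrease the $h_i$. We may therefore use a Poisson number of points with mean $n/2$, which is at most $n$ with probability tending to one. Divide $T$ into $\lceil n^{1/d}\rceil^d$ equal cubes. Because the density is bounded, at least $cn$ cubes have probability $\asymp1/n$. In each of these, the conditional density, rescaled to the unit cube, is bounded by a constant.

Such a cube contains exactly $R+2$ points with probability at least $c$. Given this, the rescaled Vandermonde determinant of the first $R$ points has modulus at least $c'$ with probability at least $1/2$, because the zero set of a nonzero polynomial is null. Independently, the last two points are within distance $us$ with probability $\gtrsim u^d$, by the Cauchy–Schwarz inequality over subcubes.

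Suppose that all this happens. Let $x_i$ be the last point, and let $f$ vanish at the others, with $\|f\|_\beta\le1$. If $\beta\le1$, then $|f(x_i)|\le(us)^\beta$. If $\beta>1$, the Taylor polynomial of $f$ in the cube is $O(s^\beta)$ at the first $R$ points, so its rescaled coefficients are $O(s^\beta)$. Then $|\nabla f|\lesssim s^{\beta-1}$ on the cube, and $|f(x_i)|\lesssim us^\beta$. In both cases $h_i^2\lesssim\tau_n$.

The cubes are independent and $nu^d\to\infty$. With probability tending to one, there are thus at least $c\tau_n^{-2}$ such points, and $\rho_n\lesssim\tau_n$.

*Lower bound.* It suffices to prove
$$\Pr(h_i\le u^\alpha s^\beta)\lesssim u^d.\tag{10}$$
Indeed, for $0<\epsilon<1$, the inequality $\rho_n\le\epsilon\tau_n$ requires at least $(\epsilon\tau_n)^{-2}$ indices with $h_i^2\le\tau_n$. By (10) and Markov's inequality, this has probability $O(\epsilon^2)$.

For $\beta\le1$, a bump shows that the event in (10) requires another point within distance $Cus$ of $x_i$, which proves (10).

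Now let $1<\beta<d/4$, and move $x_i$ to the origin. Fix an integer $p>\beta$, and let $\varrho$ be the smaller of $s$ and the distance to the $p$th nearest neighbor. Let $z_1,\dots,z_q$, where $q<p$, be the other points in the open ball of radius $\varrho$, in order of distance. Multiplying a bump of radius $\varrho$ by $\prod_j(1-\langle x,z_j\rangle/|z_j|^2)$ gives
$$h_i\gtrsim\varrho^\beta\prod_{j\le q}(|z_j|/\varrho).$$
If $q=0$, then $\varrho=s$, and the event in (10) does not occur for large $n$.

If $q\ge2$, let $\vartheta$ be the angle between $z_1$ and $z_2$. The line through these points is at distance at least $\frac12|z_1|\sin\vartheta$ from the origin. We can replace the first two factors by one affine function that vanishes on this line. The last bound thus also holds with $\sin\vartheta$ in place of $|z_2|/\varrho$. Taking the geometric mean of the two bounds, and using $|z_2|\le|z_j|$ for $j\ge2$, we get
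$$h_i\gtrsim\varrho^{\beta-1}|z_1|(\sin\vartheta)^{1/2}\prod_{j=2}^q(|z_j|/\varrho)^{1-1/(2p)}.\tag{11}$$
For $q=1$, read $\sin\vartheta=1$.

Consider the set of $(z_1,\dots,z_q)$ in the ball for which the right side of (11) is at most $Cus^\beta$. To find its volume, integrate first over $z_1$ in polar coordinates. The factor $(\sin\vartheta)^{-d/2}$ is integrable on the sphere because $d>2$. The factors $|z_j|^{-d(1-1/(2p))}$ are integrable on the ball. The volume is therefore $O((us^\beta)^d\varrho^{d(q-\beta)})$.

Finally, sum over the possible labels of the neighbors, using the bound on the density. The case $\varrho=s$ contributes $O(u^d)$. In the case $\varrho<s$ we have $q=p-1$ almost surely, and we also integrate over the $p$th neighbor. This contributes at most a constant times
$$n^p(us^\beta)^d\int_0^s\varrho^{d(p-1-\beta)}\varrho^{d-1}d\varrho\lesssim u^d .$$
This proves (10). □

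## A.7. Proof of Theorem 6

Let $N_0$ be the number of eigenvalues of $\Sigma_n$ that are at least $1$, and let $P$ project on the span of the other eigenvectors. Given $\sigma^2\in[1/2,2]$, the posterior of $\eta$ is Gaussian, with variance at least $1/4$ in $N_0$ eigendirections. By Anderson's inequality, the posterior probability in the theorem is at most $\Pr(\chi^2_{N_0}\le4n\epsilon_n^2)$. Hence $N_0\le N=\lceil8n\epsilon_n^2\rceil$ for large $n$.

Divide $T$ into cubes of side $s=1/\lceil CN^{1/d}\rceil$. Since $N=o(n)$, Assumption NRD implies that each cube contains $O(ns^d)$ design points. So a fixed fraction of the cubes contain at least $ns^d/2$ points. For large $C$, we can choose $2N$ of these whose triples have disjoint interiors. On each, place a bump $\psi_l$ that equals $cs^\beta$ on the cube and is supported in its double. For small $c$, all sums $\sum_l\pm\psi_l$ have Hölder norm at most $1$.

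The vectors $\psi_l$ are orthogonal, so Bessel's inequality gives
$$\sum_l|P\psi_l|^2/|\psi_l|^2\ge2N-N_0\ge N.$$
Averaging over signs, we find $f$ with $\|f\|_\beta\le1$ and $|Pf|^2\gtrsim nN^{-2\beta/d}$.

Let $\ell_Y(v)$ be the log marginal likelihood of $v=\sigma^2$. Diagonalizing $\Sigma_n$ shows that
$$\ell_Y'(1)=\tfrac12Y^T\Gamma Y-\text{const},\qquad\sup_{1/2\le v\le2}|\ell_Y''(v)|\lesssim n+|Y|^2 .$$
Here $\Gamma=(I+\Sigma_n)^{-2}$ for the first prior and $\Gamma=(I+\Sigma_n)^{-1}$ for the second. In both cases $f^T\Gamma f\ge|Pf|^2/4$.

For each of $Y=\xi$ and $Y=f+\xi$, the second derivative is bounded by $Cn$ with probability tending to one. If also $|\ell_Y'(1)|>3Cn\zeta_n$, then $\ell_Y$ is monotone on $[1-3\zeta_n,1+3\zeta_n]$. One of the outer thirds of this interval then has at least $1-o(1)$ times the posterior mass of the middle third. By hypothesis, this happens with probability tending to zero.

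So $|\ell_Y'(1)|\le3Cn\zeta_n$ for both choices of $Y$, with probability tending to one. But
$$\ell'_{f+\xi}(1)-\ell'_\xi(1)=\tfrac12f^T\Gamma f+f^T\Gamma\xi,$$
and the last term is nonnegative with probability at least $1/2$. Therefore $n\zeta_n\gtrsim f^T\Gamma f\gtrsim nN^{-2\beta/d}$. □
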